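\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\BB}{\mathbb B}
\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathcal F}
\newcommand{\II}{\mathcal I}
\newcommand{\NN}{\mathcal N}
\newcommand{\TT}{\mathcal T}
\newcommand{\RR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wto}{\rightharpoonup}

\title{\large\bf EFFICIENT AND UNIFORM INFERENCE FOR THE\\ ACCELERATED FAILURE TIME MODEL UNDER\\ ARBITRARY INTERVAL CENSORING}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
We study the accelerated failure time model when each failure time is either seen exactly or known to lie in an interval, and the recorded times fall in a bounded follow-up window. Choi, Choi and Bandyopadhyay state that a Gehan-type estimator is consistent and asymptotically normal when exact times have positive probability and the visits are separated and smoothly distributed. We show that it can be inconsistent under those conditions, and replace it by a jackknifed score estimator that needs none of them. The new estimator is strongly consistent, asymptotically normal and semiparametrically efficient under any mechanism that coarsens at random. This holds at every parameter value where the coefficient and its nonsingular information matrix are identified, a condition that is also necessary. The error density must be positive, with one square-integrable derivative, over the range of the residuals. A sample-split version is asymptotically normal uniformly over a class of mechanisms with no restriction on the share of exact times or the gaps between visits.
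\end{quotation}

\section{Introduction}\label{sec:intro}

When subjects are examined at intervals, a failure time is often known only to lie between two visits. Partly interval-censored (PIC) data mix such records with exact times. Doubly censored (DC) data mix exact times with left- and right-censored ones. Current status and mixed-case data contain no exact times at all. For each of these, the accelerated failure time (AFT) model is
\begin{equation}\label{aft}
Y_i=\log T_i=\beta_0^\top X_i+\varepsilon_i\qquad(i=1,\dots,n),
\end{equation}
where the subjects are independent and identically distributed, $X_i\in\mathbb R^p$, and $\varepsilon_i$ is independent of $X_i$ with unknown distribution function $F_0$.

Estimation of $\beta_0$ has been studied one censoring scheme at a time. For right censoring there are rank estimators (Jin et al., 2003) and efficient likelihood estimators (Zeng and Lin, 2007; Ding and Nan, 2011). For current status data, Li and Zhang (1998) and Murphy, van der Vaart and Wellner (1999) gave efficient estimators. The latter assume three derivatives of $F_0$ and of the regression of $X$ on the residual visit time. Groeneboom and Hendrickx (2018) came arbitrarily close to the bound with truncated scores, also for smooth designs. Rabinowitz, Tsiatis and Aragon (1995) and Tian and Cai (2006) allowed several visits, and Choi, Kim and Choi (2021) treated DC data by least squares. The closest efficiency result is that of Gao, Zeng and Lin (2017), who built an efficient one-step estimator for PIC data with a non-negligible share of exact times.

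Choi, Choi and Bandyopadhyay (2025), henceforth CCB, proposed one Gehan-type estimator for both PIC and DC data; Seon et al.\ (2026) use a smoothed, penalized form of it. Theorem~1 of CCB asserts strong consistency and asymptotic normality. It assumes that the probability of an exact time is bounded below, that visits are a fixed distance apart and have a differentiable density, and that the error density is continuously differentiable. CCB leave efficiency, and data without exact times, to future work.

In this article we show that their theorem is false as stated, and prove a stronger conclusion for a different estimator. Theorem~\ref{thm1} gives strong consistency and efficiency without exact times, without separation of visits, and without any regularity of the visit law or of the least favourable direction. It has no exceptional parameter values, apart from those where its conclusion is impossible. Theorem~\ref{thm2} gives Wald inference that is valid uniformly over censoring mechanisms. Both theorems assume a bounded follow-up window over which the error density is positive. Unlike the Gehan method, ours estimates the residual distribution.

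Several ingredients are borrowed. Score statistics for interval-censored regression go back to Rabinowitz et al.\ (1995). Undersmoothing a likelihood fit to remove bias is studied by van der Laan, Benkeser and Cai (2019). Hirshberg and Wager (2021) showed, for regression functionals, that a penalty of order $1/n$ needs no smoothness of the Riesz representer. The half-sample jackknife is due to Quenouille (1949), and Cattaneo, Jansson and Ma (2019) used the jackknife against the bias from about $n^{1/2}$ nuisance parameters. We also use Le Cam's discretization, as in Bickel (1982), and medians over blocks (Nemirovsky and Yudin, 1983). The main new tool is a bound on squared leverages whose constant does not depend on the censoring mechanism (Lemma~\ref{lev}).

Section~\ref{sec:mot} gives the counterexample. Section~\ref{sec:meth} defines the estimator and states the theorems, and Section~\ref{sec:con} discusses their limits. Their proofs are in the Supplementary Material at the end.

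\section{Motivation}\label{sec:mot}

We record times on the log scale. An observation is $O=(X,U,V)$, where $U=V=Y$ for an exact time, and otherwise $U<Y\le V$ with $U,V\in[-\infty,\infty]$. The residuals are $u(\beta)=U-\beta^\top X$ and $v(\beta)=V-\beta^\top X$. The estimator of CCB minimizes, over a compact neighbourhood $\BB$ of $\beta_0$, the convex loss $n^{-2}\sum_{i,j}\{u_j(\beta)-v_i(\beta)\}_+$. A subgradient of this loss is
\[
S_n^{\rm G}(\beta)=n^{-2}\sum_{i,j}(X_i-X_j)1\{v_i(\beta)\le u_j(\beta)\}.
\]

\begin{proposition}\label{counter}
Let $X$ be Bernoulli$(1/2)$ and $\beta_0=1$. Let $F_0$ be continuous with $0<F_0<1$ on $[-1,1]$. Independently of $(X,\varepsilon)$, let a subject be observed exactly with probability $\pi\in(0,1)$, and otherwise be examined once, at a log time uniform on $[0,1]$. Then for some $\delta>0$, almost surely, every Gehan estimate is at most $\beta_0-\delta$ for all large $n$.
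\end{proposition}

\begin{proof}
By the strong law for $U$-statistics, $S_n^{\rm G}(\beta)$ tends almost surely to
\[
s(\beta)=\tfrac14\bigl[P\{v^1(\beta)\le u^0(\beta)\}-P\{v^0(\beta)\le u^1(\beta)\}\bigr],
\]
where the superscripts denote independent subjects with $X=1$ and $X=0$. Take $\beta=\beta_0$. Two exact subjects contribute equally to both probabilities. So do an exact subject and a subject examined at residual time $t$, since either order has probability $F_0(t)\{1-F_0(t)\}$. When both are censored, the residual visit lies in $[-1,0]$ for $X=1$ and in $[0,1]$ for $X=0$, so only the first order has positive probability. Hence
\[
s(\beta_0)=\frac{(1-\pi)^2}{4}\int_{-1}^0F_0(t)\,dt\int_0^1\{1-F_0(t)\}\,dt>0 .
\]
Since $s$ is continuous, $s(\beta_0-\delta)>0$ for small $\delta$. The loss is then eventually strictly increasing to the right of $\beta_0-\delta$.
\end{proof}

The example satisfies conditions (C1), (C3) and (C4) of CCB, and their (C2) concerns only $F_0$, which we are free to choose. The visits are even independent of the covariate. The difficulty is that the \emph{residual} visit times depend on $X$, so one ordering of a pair is easier to detect than the other. We therefore score each residual interval against a fitted residual distribution.

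\section{Proposed Methods}\label{sec:meth}

\subsection{Jackknifed score regression}\label{sec:est}

Let $J=[a,b]$, $a<b$, contain all finite residuals for all $\beta\in\BB$. Call a real function $G$ on $J\cup\{\pm\infty\}$ \emph{admissible} if $G(-\infty)=0$ and $G$ is absolutely continuous on $J$. We write $g=G'$, $f=F'$, and so on. With $u=u(\beta)$ and $v=v(\beta)$, put
\[
D_\beta G(O)=\begin{cases}
g(u),&u=v,\\
\{G(v)-G(u)\}/(v-u),&-\infty<u<v<\infty,\\
G(v)-G(u),&\text{otherwise.}
\end{cases}
\]
The likelihood of one observation is proportional to $D_\beta F(O)$. Let $\HH$ be the Hilbert space of admissible $G$ for which $g$ is absolutely continuous and
\[
\|G\|^2=G(\infty)^2+G(a)^2+g(a)^2+\int_Jg'(t)^2\,dt<\infty .
\]
For $G\in\HH$, let $\dot G$ be the admissible function equal to $g$ on $J$ and to $0$ at $\pm\infty$. Finally, put
\[
\underline F=\min\{F(a),\,1-F(b),\,\min_Jf\},\qquad
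\FF=\{F\in\HH:F(\infty)=1,\ \underline F>0\}.
\]

We first compute a pilot from the first $N=\lfloor n/\log n\rfloor$ subjects. With $\Lambda(F)=\|F\|^2+\underline F^{-2}$, let $(\tilde\beta,\tilde F)$ be a measurable maximizer over $\BB\times\FF$ of
\begin{equation}\label{pilot}
N^{-1}\sum_{i\le N}\log D_\beta F(O_i)-N^{-2/5}\Lambda(F).
\end{equation}

Now take $\beta\in\BB$ and a block $B$ of $m$ other subjects, divided into equal halves $B_1$ and $B_2$. For each $B'\in\{B,B_1,B_2\}$, let $\hat G_{B'}$ maximize
\begin{equation}\label{fit}
\sum_{i\in B'}\Bigl\{\log D_\beta G(O_i)-G(\infty)-\frac{\|G\|^2}{2m}\Bigr\}
\end{equation}
over $\HH$, where $\log t=-\infty$ for $t\le0$. The same $m$ is used in all three fits. The criterion is strictly concave and coercive, so the maximizer is unique. It lies in the span of the representers of the $|B'|+1$ linear functionals in \eqref{fit}. Our estimating function is
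\begin{equation}\label{score}
S_B(\beta)=\frac{2Q_B-Q_{B_1}-Q_{B_2}}{m},\qquad
Q_{B'}=-\sum_{i\in B'}X_i\,\frac{D_\beta\dot{\tilde F}(O_i)}{D_\beta\hat G_{B'}(O_i)} .
\end{equation}
The light penalty makes the smoothing bias negligible. It leaves a second-order bias, which turns out to be the same for all three sums, so \eqref{score} cancels it.

To estimate the slope of $S_B$, let $\hat H_j$ ($j=1,\dots,p$) minimize over $G\in\HH$
\begin{equation}\label{ridge}
\sum_{i\in B}\Bigl\{\frac{-X_{ij}D_\beta\dot{\tilde F}(O_i)-D_\beta G(O_i)}{D_\beta\tilde F(O_i)}\Bigr\}^2+\|G\|^2 ,
\end{equation}
and let $\hat\psi_{ij}$ be the term in braces at $G=\hat H_j$. Set
\[
\hat\Omega=m^{-1}\sum_{i\in B}\hat\psi_i\hat\psi_i^\top,\qquad
\hat A=\hat\Omega+m^{-1}\bigl(\ip{\hat H_j}{\hat H_k}\bigr)_{j,k}.
\]
The Newton update and its covariance estimate are
\[
\RR_B(\beta)=\beta+\hat A^{-1}S_B(\beta),\qquad \hat\Gamma_B(\beta)=\hat A^{-1}\hat\Omega\hat A^{-1}.
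\]
If $\beta\notin\BB$ or $\hat\Omega$ is singular, we put $\RR_B(\beta)=\beta$ and $\hat\Gamma_B(\beta)=I_p$. The estimator applies this update on blocks of increasing size.

\begin{description}
\item[\sl Step 1.] For $k\ge0$, form $2^k$ disjoint blocks of size $m_k=2\lfloor(n-N)/2^{k+1}\rfloor$ from the last $n-N$ subjects. Let $k_n$ be the largest $k$ with $m_k\ge n^{1/3}$.
\item[\sl Step 2.] Start from $\tilde\beta$. For $k=k_n,\dots,0$, round the current value to a nearest point $\beta$ of $m_k^{-1/2}\mathbb Z^p$, and replace it by the coordinatewise median of $\RR_B(\beta)$ over the $2^k$ blocks.
\item[\sl Step 3.] Let $\hat\beta$ be the result if it is within $1/\log n$ of $\tilde\beta$, and let $\hat\beta=\tilde\beta$ otherwise. Let $\hat\Gamma$ be the matrix $\hat\Gamma_B(\beta)$ from stage $k=0$.
\end{description}

\subsection{Asymptotic properties}

Put $q_0=D_{\beta_0}F_0$. The score for $\beta$ is $\dot\ell=-XD_{\beta_0}\dot F_0/q_0$. Let $\TT$ be the $L_2$-closure of $\{D_{\beta_0}G/q_0:G\in\HH\}$, which is spanned by the scores for $F$ and the constants. With $\Pi$ the projection onto $\TT$, the efficient score and information are
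\[
\tilde\ell=\dot\ell-\Pi\dot\ell,\qquad \II=\II(\beta_0,F_0)=E(\tilde\ell\tilde\ell^\top).
\]
Thus $\II^{-1}$ is the efficiency bound even when the censoring mechanism and the law of $X$ are known. We use the following conditions.

\begin{description}
\item[\rm(A1)] $X$ is bounded, and $\beta_0$ is interior to the known compact set $\BB$. The known interval $J$ contains every finite value of $u(\beta)$ and $v(\beta)$, $\beta\in\BB$, that the mechanism can produce.
\item[\rm(A2)] $F_0$ is continuous and belongs to $\FF$.
\item[\rm(A3)] For some kernel $\mu_x$, given $(Y,X)=(y,x)$, an interval $(l,r]$ is reported according to the measure $1\{l<y\le r\}\mu_x(dl,dr)$. With the remaining probability $\pi(y,x)$, $y$ is reported exactly.
\item[\rm(A4)] $\II$ is nonsingular. If $(\beta,F)\in\BB\times\FF$ gives the same law of $O$ as $(\beta_0,F_0)$ under this mechanism, then $\beta=\beta_0$ and $\II(\beta,F)=\II$.
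\end{description}

Condition (A1) says that the finite recorded log times lie in a bounded window. If the visits lie in such a window but exact times can fall outside it, we recode those times as left- or right-censored at its ends. This preserves (A3), because $\pi(y,x)$ is constant in $y$ on each side of the window. Efficiency then refers to the recoded data. Condition (A2) holds for every positive density with finite Fisher information for location, such as the normal, extreme value, Laplace and Cauchy densities. Condition (A3) is coarsening at random (Gill, van der Laan and Robins, 1997). It covers PIC, DC, right-censored, current status and mixed-case data. The visits may be discrete, arbitrarily close, and dependent on $X$ in any way.

Condition (A4) cannot be weakened. The law of an estimator depends only on the law of $O$. So if $n^{1/2}(\hat\beta-\beta)\to N\{0,\II(\beta,F)^{-1}\}$ at all the points $(\beta,F)$ that generate this law, those points share $\beta$ and $\II$. The condition can be checked without computing $\II$.

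\begin{proposition}\label{suff}
Under (A1)--(A3), condition (A4) holds if
\begin{enumerate}
\item[(i)] there are no $e\ne0$ and measurable $\chi$ such that, almost surely, $e^\top X=\chi(t)$ for each finite $t\in\{u(\beta_0),v(\beta_0)\}$; and
\item[(ii)] the union of the supports of the finite values of $u(\beta_0)$ and $v(\beta_0)$ has no isolated point.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm1}
Under (A1)--(A4), $\hat\beta\to\beta_0$ almost surely,
\[
n^{1/2}(\hat\beta-\beta_0)=\II^{-1}n^{-1/2}\sum_{i=1}^n\tilde\ell(O_i)+o_p(1)\ \to_d\ N(0,\II^{-1}),
\]
and $\hat\Gamma\to\II^{-1}$ in probability.
\end{theorem}

The influence function is the efficient one, so $\hat\beta$ is regular and efficient (van der Vaart, 1998, Lemma~25.23). The same estimator serves for every mechanism.

\subsection{Extension to uniform inference}

A limit theorem for a fixed mechanism does not describe a study in which exact times are very rare or visits are very close, relative to $n$. We therefore let the mechanism change with $n$, keeping $\beta_0$, $F_0$ and the law of $X$ fixed.

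Fix $c>0$ and an interval $[\alpha,\omega]$ such that $[\alpha,\omega]-\beta^\top x\subset J$ for all $\beta\in\BB$ and all $x$ in the support of $X$. Let $\mathcal M$ consist of all mechanisms satisfying (A3) whose finite recorded values lie in $[\alpha,\omega]$ and for which, almost surely,
\begin{equation}\label{cover}
P(U\in E\mid X)+P(V\in E\mid X)\ge c\,{\rm Leb}(E)\quad\text{for all Borel }E\subset[\alpha,\omega].
\end{equation}
For suitable $c$, this class contains the current status designs with visit density above a fixed bound, and the designs with $\pi(y,x)$ above a fixed bound on $[\alpha,\omega]$. It also contains every mechanism that applies one of these to a fixed fraction of the subjects, chosen at random, and coarsens the others at random within the window in any way.

Fix $\eta\in(0,1)$. Compute the estimator of Section~\ref{sec:est} from the first $\lfloor\eta n\rfloor$ subjects and call it $\check\beta$. Let $B$ consist of the other subjects, dropping one if their number is odd. Using the same pilot, put $\hat\beta^\dagger=\RR_B(\check\beta)$ and $\hat\Gamma^\dagger=\hat\Gamma_B(\check\beta)$.

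\begin{theorem}\label{thm2}
Assume (A1) and (A2). Suppose that ${\rm Cov}(X)$ is nonsingular and that $\omega-\alpha$ exceeds the diameter of the support of $\beta_0^\top X$. Then, along every sequence of mechanisms in $\mathcal M$, we have $n^{1/2}(\hat\beta-\beta_0)=O_p(1)$, $\hat\Gamma^\dagger=O_p(1)$ and
\[
|B|^{1/2}(\hat\Gamma^\dagger)^{-1/2}(\hat\beta^\dagger-\beta_0)\to_dN(0,I_p).
\]
For each fixed mechanism in $\mathcal M$, (A4) holds and $n^{1/2}(\hat\beta^\dagger-\beta_0)\to_dN\{0,\II^{-1}/(1-\eta)\}$.
\end{theorem}

Thus Wald regions centred at $\hat\beta^\dagger$ have diameter $O_p(n^{-1/2})$, and their coverage tends to the nominal level uniformly over $\mathcal M$.

\section{Conclusions}\label{sec:con}

Within a bounded follow-up window, efficient estimation in the AFT model requires nothing of the censoring mechanism beyond coarsening at random and identification. Exact times, separated visits and smooth visit densities are all unnecessary.

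The window is a real restriction of our proof. We do not cover unbounded log visit times, or an error density that vanishes or jumps inside $J$. Recoding exact times outside the window may lose information. The uniform Wald regions use an arbitrarily small but fixed fraction $\eta$ of the sample for initialization. Finally, the estimator was designed to make the theory general. Its pilot needs a global search over $\beta$, and we have not studied its finite-sample behaviour.

\section*{Supplementary Material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

The constant $C$ may change from line to line but never depends on a sample size. We use the symmetrization, contraction, bounded differences, Rosenthal and Efron--Stein inequalities in their standard forms (Boucheron, Lugosi and Massart, 2013).

\subsection*{S1. Preliminaries and identification}

Let $\nu_x$ equal $\pi(y,x)\,dy$ on exact values, $(r-l)\mu_x(dl,dr)$ on bounded intervals, and $\mu_x$ on unbounded intervals. Let $\nu=\nu_x\,P_X(dx)$. Under $(\beta,F)$, the observation $O$ has $\nu$-density $D_\beta F$. For admissible $G$,
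\begin{equation}\label{mass}
\int D_\beta G\,d\nu_x=G(\infty).
\end{equation}
To see this, extend $g$ to $\mathbb R$ with tail integrals $G(a)$ and $G(\infty)-G(b)$. Then integrate $g(y-\beta^\top x)$ against $1=\pi(y,x)+\mu_x\{l<y\le r\}$ and use Fubini's theorem.

Put $q_\beta=D_\beta F_0$ and $P_\beta=q_\beta\nu$, and write $E_0$ for expectation under $P_{\beta_0}$. Since $1/C\le q_\beta\le C$, the mass of $\nu$ is bounded, and the $L_2(P_\beta)$ norms are equivalent to the $L_2(\nu)$ norm $\|\cdot\|_\nu$, uniformly over mechanisms. We need four elementary facts.

\medskip\noindent(a) {\it We have $D_\beta G(O)=\ip{z_\beta(O)}{G}$ on $\HH$, with $\|z_\beta\|\le C$ and $\|z_\beta-z_{\beta^*}\|\le C|\beta-\beta^*|^{1/2}$. If $G_n\wto G$ weakly and $\beta_n\to\beta$, then $D_{\beta_n}G_n\to D_\beta G$ uniformly.} This follows from $|g(t)-g(s)|\le\|G\||t-s|^{1/2}$ and the Arzel\`a--Ascoli theorem.

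\medskip\noindent(b) {\it We have $\|D_\beta\dot G\|_\nu\le C\|G\|$. If $G_n\to G$ and $\beta_n\to\beta_0$, then $\|D_{\beta_n}\dot G_n-D_{\beta_0}\dot G\|_\nu\to0$ uniformly in $\nu$.} Let $G_1(t)=\int_a^tg'^2$ on $J$, with $G_1(\infty)=G_1(b)$, so that $D_\beta G_1\ge0$. On exact values and bounded intervals, Jensen's inequality gives $(D_\beta\dot G)^2\le D_\beta G_1$, and \eqref{mass} applies. On unbounded intervals, $|D_\beta\dot G|\le\sup|g|$. The convergence follows by approximating $g'$ in $L_2(J)$ by a continuous function. The same approximation shows that $(D_{\beta_n}\dot G_n)^2$ is uniformly integrable, uniformly in $\nu$.

\medskip\noindent(c) {\it With $\beta_t=\beta_0+t(\beta-\beta_0)$, we have $D_\beta G-D_{\beta_0}G=-(\beta-\beta_0)^\top X\int_0^1D_{\beta_t}\dot G\,dt$.} This is the fundamental theorem of calculus.

\medskip\noindent(d) {\it For fixed $\nu$, if $G_n\wto G$ and $\beta_n\to\beta_0$, then $D_{\beta_n}\dot G_n\wto D_{\beta_0}\dot G$ in $L_2(\nu)$.} On censored observations the sequence converges pointwise and is bounded in $L_2(\nu)$. On exact observations its integral against $\chi\in L_2(\nu)$ is $\int_Jg_n'(t)\,E\{(\chi\pi)(t+\beta_n^\top X,X)\}\,dt$. The second factor converges in $L_2(dt)$, by continuity of translation.

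\begin{lemma}\label{poin}
For admissible $G$ and $\beta\in\BB$,
\[
\int\max\{|G(u(\beta))|,|G(v(\beta))|\}\,q_\beta\,d\nu_x\le2\int|D_\beta G|\,d\nu_x .
\]
\end{lemma}

\begin{proof}
The product rule for differences or derivatives gives
\[
D_\beta(|G|F_0)=|G(v)|q_\beta+F_0(u)D_\beta|G|=|G(u)|q_\beta+F_0(v)D_\beta|G| .
\]
So the integrand on the left is at most $D_\beta(|G|F_0)+|D_\beta G|$. By \eqref{mass}, the first term integrates to $|G(\infty)|\le\int|D_\beta G|\,d\nu_x$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{suff}]
If $e^\top\tilde\ell=0$, then $\|D_{\beta_0}(e^\top X\dot F_0-G_k)\|_\nu\to0$ for some $G_k\in\HH$. By Lemma~\ref{poin}, along a subsequence, $G_k(t)/f_0(t)\to e^\top X$ almost surely at each finite residual $t$. Then (i) gives $e=0$.

Suppose $D_\beta F=q_0$ almost everywhere, and put $\delta=\beta-\beta_0$. Extend $F$ to an absolutely continuous distribution function and apply Lemma~\ref{poin}, at $\beta_0$, to $F(\cdot-\delta^\top x)-F_0$. We obtain $F(t-\delta^\top X)=F_0(t)$ at each finite residual $t$. Since $F$ is injective on $J$, $\delta^\top X$ is a function of $t$, so $\delta=0$. Hence $F=F_0$ on the set in (ii). That set has no isolated point, so $f=f_0$ on it, and $f'=f_0'$ Lebesgue-almost everywhere on it. The two parameter points therefore have the same $\dot\ell$ and $\TT$, and so the same information.
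\end{proof}

We prove the two theorems together. In \emph{Case I}, $\nu_n=\nu$ is fixed, (A4) holds, and $\NN=\{G\in\HH:\|D_{\beta_0}G\|_\nu=0\}$. In \emph{Case II}, the hypotheses of Theorem~\ref{thm2} hold, $\nu_n$ is any sequence from $\mathcal M$, and $\NN$ consists of the $G\in\HH$ that vanish at $\infty$ and on
\[
\mathcal S=\bigcup_{x\in{\rm supp}X}\bigl([\alpha,\omega]-\beta_0^\top x\bigr).
\]
The intervals in this union have a common point, so $\mathcal S$ is a compact interval. In both cases the following statements hold, also along subsequences.

\begin{description}
\item[\rm(P1)] If $\|D_{\beta_0}G\|_{\nu_n}\to0$, then $G\in\NN$. If $G\in\NN$, then $\|D_{\beta_0}G\|_{\nu_n}=0$ for all $n$.
\item[\rm(P2)] If $(\beta,F)\in\BB\times\FF$ and $\|D_\beta F-q_0\|_{\nu_n}\to0$, then $\beta=\beta_0$.
\item[\rm(P3)] The eigenvalues of $\II$ under $\nu_n$ are at least $1/C$. If $G\in\NN$, the coordinates of $XD_{\beta_0}\dot G/q_0$ lie in $\TT$.
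\end{description}

In Case I only the last assertion needs proof. If $G\in\NN$, then $G(\infty)=0$ by \eqref{mass}. For small $|t|$, $F_0+tG$ lies in $\FF$ and gives the same law as $F_0$. Its efficient score is $\tilde\ell-t(1-\Pi)(XD_{\beta_0}\dot G/q_0)$. By (A4) the second moment of this score does not depend on $t$, so the coefficient of $t$ is zero.

In Case II, Lemma~\ref{poin} and \eqref{cover} give, for admissible $G_x$ depending measurably on $x$,
\begin{equation}\label{unif}
E\int_\alpha^\omega|G_X(y-\beta^\top X)|\,dy\le C\|D_\beta G_X\|_{\nu_n}.
\end{equation}
With \eqref{mass}, this proves (P1). Choose an interval $J_0$ of positive length that lies in $[\alpha,\omega]-\beta^\top x$ for all $x\in{\rm supp}X$ and all $\beta$ near $\beta_0$. Under the hypothesis of (P2), \eqref{unif} gives $F\{t-(\beta-\beta_0)^\top X\}=F_0(t)$ for $t\in J_0$. So $(\beta-\beta_0)^\top X$ is constant, and $\beta=\beta_0$. Next, $E|e^\top X-s|$ is bounded below over unit vectors $e$ and real $s$. Restricting \eqref{unif} to residuals in $J_0$ therefore gives, for $\beta$ near $\beta_0$,
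\begin{equation}\label{lower}
\|D_\beta(e^\top X\dot F-G)\|_{\nu_n}\ge\underline F/C\qquad(|e|=1,\ F\in\FF,\ G\in\HH).
\end{equation}
This bounds $\II$ from below. Finally, $D_{\beta_0}\dot G=0$ almost everywhere for $G\in\NN$, which completes (P3). These facts also show that each fixed member of $\mathcal M$ satisfies (A4). From now on we write $\nu$ for $\nu_n$.

\subsection*{S2. The pilot}

The function $\Lambda$ is strictly convex on $\FF$, and its sublevel sets are weakly compact. By (a), the maximum in \eqref{pilot} is attained. Let $F_*$ be the unique minimizer of $\Lambda$ on $\FF\cap(F_0+\NN)$, and put $\xi_*=-XD_{\beta_0}\dot F_*/q_0$. By (P3), $(1-\Pi)\xi_*=\tilde\ell$. In Case II, $\xi_*=\dot\ell$.

\begin{lemma}\label{pil}
There are constants $\delta_n\to0$ and events $\mathcal E_n$, depending on the first $N$ subjects, such that for large $n$ we have $P(\mathcal E_n^c)\le N^{-2}$ and, on $\mathcal E_n$,
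\[
\|\tilde F-F_*\|\le\delta_n,\qquad|\tilde\beta-\beta_0|\le CN^{-1/5}.
\]
\end{lemma}

\begin{proof}
On $\{\Lambda\le j\}$ we have $\|F\|\le j^{1/2}$ and $j^{-1/2}\le\ip{z_\beta}{F}\le Cj^{1/2}$, and the logarithm is $j^{1/2}$-Lipschitz on this range. For fixed $\beta$, symmetrization and contraction bound the expected supremum of $|(\mathbb P_N-E_0)\log D_\beta F|$ over this set by $CjN^{-1/2}$, where $\mathbb P_N$ is the empirical mean. Apply the bounded differences inequality, with a union bound over $j=1,\dots,N$ and an $N^{-1}$-net of $\BB$. Using (a) between the net points, we obtain an event $\mathcal E_n$ of the required probability on which
\[
|(\mathbb P_N-E_0)\log D_\beta F|\le C\Lambda(F)(N^{-1}\log N)^{1/2}\qquad(\beta\in\BB,\ \Lambda(F)\le N).
\]

Take any sequence of outcomes in $\mathcal E_n$. The criterion \eqref{pilot} is at most $\log(C\Lambda^{1/2})-N^{-2/5}\Lambda$, and it is bounded below at $(\beta_0,F_*)$. So $\Lambda(\tilde F)\le N$ for large $n$. Put $\tilde q=D_{\tilde\beta}\tilde F$. Comparison with $(\beta_0,F_*)$ gives
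\[
E_0\log(q_0/\tilde q)+\{1-o(1)\}N^{-2/5}\Lambda(\tilde F)\le\{1+o(1)\}N^{-2/5}\Lambda(F_*).
\]
The first term is at least the squared Hellinger distance. Hence $\limsup\Lambda(\tilde F)\le\Lambda(F_*)$, the density $\tilde q$ is bounded, and $\|\tilde q-q_0\|_\nu\le CN^{-1/5}$.

By (a), (P2) and (P1), any weak limit point of $(\tilde\beta,\tilde F)$ has the form $(\beta_0,F)$ with $F\in\FF\cap(F_0+\NN)$. As $\Lambda(F)\le\Lambda(F_*)$, we have $F=F_*$. Since $\underline F$ is weakly continuous, $\limsup\|\tilde F\|\le\|F_*\|$, so $\tilde F\to F_*$ in norm. Finally, $\int\tilde\ell D_{\beta_0}G\,d\nu=0$ for all $G\in\HH$, so (b) and (c) give
\[
\int\tilde\ell(\tilde q-q_0)\,d\nu=\int\tilde\ell\,(D_{\tilde\beta}-D_{\beta_0})\tilde F\,d\nu
=\{E_0(\tilde\ell\xi_*^\top)+o(1)\}(\tilde\beta-\beta_0).
\]
The left side has norm at most $CN^{-1/5}$, and $E_0(\tilde\ell\xi_*^\top)=\II$. Now use (P3). The bounds are uniform over $\mathcal E_n$ because the sequence of outcomes was arbitrary.
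\end{proof}

\subsection*{S3. A leverage bound for every design}

\begin{lemma}\label{lev}
Let $\rho$ be any finite measure on observations whose finite residuals at $\beta$ lie in $J$. Put $z=z_\beta$ and $R=(1+\int z\otimes z\,d\rho)^{-1}$. Then
$\int\ip{z}{Rz}^2\,d\rho\le C_J$, where $C_J$ depends only on $J$.
\end{lemma}

\begin{proof}
For $k\in\HH$ put $\sigma(k)=\ip{k}{Rk}$, so that $\sigma^{1/2}$ is a norm. Since $0\le R\le1$,
\begin{equation}\label{bessel}
\int\ip{k}{Rz}^2d\rho=\ip{k}{(R-R^2)k}\le\sigma(k)\le\|k\|^2 .
\end{equation}
Let $k_t$ represent the functional $G\mapsto g(t)$. Then $\|k_t\|^2\le1+|J|$ and $\|k_t-k_{t'}\|^2=|t-t'|$. For a given observation, put $G=Rz$ and $s=\sigma(z)$. Then $\ip zG=s$, $\|G\|^2\le s$ and $g(t)=\ip{k_t}{Rz}$.

For an unbounded interval, $s^2=\ip zG^2\le3\{G(a)^2+G(\infty)^2+|J|\int_Jg^2\}$. By \eqref{bessel}, the $\rho$-integral of the right side is bounded in terms of $J$.

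Otherwise $z$ is the average of $k_t$ over $[u,v]$, so $s\le1+|J|$. Let $c_1=\min\{1/4,|J|/(1+|J|)\}$. Choose an interval $I$ with $[u,v]\subset I\subset J$ and $|I|=\max(v-u,c_1s)$. For $t\in I$ we have $\|k_t-z\|^2\le|I|$, and hence
\[
\sigma(k_t)\le2s+2|I|\le(2+2/c_1)|I| .
\]
If $I=[u,v]$, the average of $g$ over $I$ is $s$. If not, then $|g(t)-s|\le(|I|s)^{1/2}\le s/2$ on $I$. In both cases
\[
\frac{s^2}4\le\frac1{|I|}\int_Ig^2\le(2+2/c_1)\int_J\frac{\ip{k_t}{Rz}^2}{\sigma(k_t)}\,dt .
\]
By \eqref{bessel}, the $\rho$-integral of the right side is at most $(2+2/c_1)|J|$.
\end{proof}

\subsection*{S4. One Newton step}

In this section $m=m(n)\to\infty$ is even, and $\beta_m=\beta_0+O(m^{-1/2})$ and $\tilde F\to F_*$ are nonrandom sequences. Unless stated otherwise, the data have law $P_{\beta_m}$ and $E$ refers to this law. Put
\[
y=z_{\beta_m}/q_{\beta_m},\qquad\xi=-XD_{\beta_m}\dot{\tilde F}/q_{\beta_m},\qquad R=\{1+mE(y\otimes y)\}^{-1}.
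\]
Then $\ip y{F_0}=1$, and \eqref{mass} gives $E\ip yG=G(\infty)$ and $E\xi=0$. By (b), $\|\xi-\xi_*\|_\nu\to0$ and $|\xi|^2$ is uniformly integrable. For each coordinate $j$, let $H_j$ minimize $E(\xi_j-\ip yG)^2+\|G\|^2/m$, and put $\psi_j=\xi_j-\ip y{H_j}$. The normal equation and comparison with $G=0$ give
\begin{equation}\label{normal}
E(\psi_jy)=H_j/m,\qquad E\psi_j=\ip{H_j}{F_0}/m,\qquad E\psi_j^2+\|H_j\|^2/m\le C .
\end{equation}
Define
\[
\Omega_m=E(\psi\psi^\top),\qquad A_m=E(\psi\xi^\top)=\Omega_m+m^{-1}(\ip{H_j}{H_k})_{j,k},\qquad\Gamma_m=A_m^{-1}\Omega_mA_m^{-1}.
\]

\begin{lemma}\label{bias}
We have $m^{1/2}E\psi\to0$ and $E_0(\psi\dot\ell^\top)-A_m\to0$. The eigenvalues of $\Omega_m$, $A_m$ and $\Gamma_m$ eventually lie in $[1/C,C]$, where $C$ does not depend on the sequences $\beta_m$ and $\tilde F$. In Case I, $\|\psi-\tilde\ell\|_\nu\to0$ and $A_m,\Omega_m\to\II$.
\end{lemma}

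\begin{proof}
By \eqref{normal}, $G_m=m^{-1/2}H_j$ is bounded and $\|D_{\beta_m}G_m\|_\nu\to0$. By (a) and (P1), its weak limit points lie in $\NN$. Also $m^{1/2}E\psi_j=\ip{G_m}{F_0}$.

In Case I, comparison with fixed functions $G$ gives $\limsup(E\psi_j^2+\|G_m\|^2)\le E_0\tilde\ell_j^2$. By (c),
\[
E(\tilde\ell_j\ip y{H_j})=\int\tilde\ell_j(D_{\beta_m}-D_{\beta_0})H_j\,d\nu
=-m^{1/2}(\beta_m-\beta_0)^\top\int_0^1\!\!\int\tilde\ell_jXD_{\beta_t}\dot G_m\,d\nu\,dt .
\]
This tends to zero by (d), (P3) and bounded convergence in $t$. Hence $E(\tilde\ell_j\psi_j)\to E_0\tilde\ell_j^2$, and so $E(\psi_j-\tilde\ell_j)^2+\|G_m\|^2\to0$. All the assertions follow.

In Case II, let $G$ vanish at $\infty$ and on a neighbourhood of $\mathcal S$ in $J$. For large $m$ we have $\ip yG=0$ almost surely, so $\ip{G_m}G=0$ by \eqref{normal}. Such $G$ are dense in $\NN$: set the second derivative to zero near $\mathcal S$ and integrate outwards from $\mathcal S$. So the weak limit points of $G_m$ lie in $\NN\cap\NN^\perp$, and $\ip{G_m}{F_0}\to0$. The second assertion holds because $\xi_*=\dot\ell$. The eigenvalue bounds follow from \eqref{lower}, \eqref{normal} and $A_m\ge\Omega_m$.
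\end{proof}

\begin{lemma}\label{expand}
At $\beta=\beta_m$, for each $B'\in\{B,B_1,B_2\}$,
\[
Q_{B'}=\sum_{i\in B'}\psi(O_i)-mE(\psi\|Ry\|^2)+o_p(m^{1/2}).
\]
Moreover, $\hat A-A_m=o_p(1)$ and $\hat\Omega-\Omega_m=o_p(1)$.
\end{lemma}

\begin{proof}
Fix a coordinate and drop its index; subscripts now label subjects. Let $h=|B'|$ and $\kappa=h/m\in\{1,1/2\}$. Put
\[
K=(R/\kappa)^{1/2},\quad w=Ky,\quad\bar w=w-Ew,\quad M=hE(w\otimes w)=1-\kappa K^2,\quad\hat M=\sum_iw_i\otimes w_i .
\]
Since $0\le M\le1$, we have $E\ip w\theta^2\le\|\theta\|^2/h$ for every $\theta$, and $\|Ew\|\le h^{-1/2}$.

\medskip\noindent{\sl Step 1: leverages.} We claim that
\begin{equation}\label{small}
hE\|w\|^4\le C,\qquad\epsilon:=\operatorname*{ess\,sup}\|w\|^2\to0 .
\end{equation}
The first bound is Lemma~\ref{lev} with $\rho=m\nu/q_{\beta_m}$. For the second, $\kappa^{1/2}\|w\|$ is the supremum of $\ip yG$ over a countable dense subset of $\{G:\|G\|^2+mE\ip yG^2\le1\}$. If $\epsilon\not\to0$, then along a subsequence there are $G_m\wto G$ with $\|D_{\beta_m}G_m\|_\nu\to0$ and $\operatorname{ess\,sup}|D_{\beta_m}G_m|$ bounded away from zero. But (a) and (P1) give $G\in\NN$, and then $\operatorname{ess\,sup}|D_{\beta_m}G_m|\to0$, a contradiction.

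\medskip\noindent{\sl Step 2: moment bounds.} Put $L_i=w_i\otimes w_i-M/h$ and $\mathcal V=hEL_1^2$. Then $\|L_i\|\le\epsilon$, $\|\mathcal V\|\le\epsilon$ and $\tr\mathcal V\le hE\|w\|^4\le C$. Expanding the fourth power and using $\tr(L_1L_2L_1L_2)\le\tr(L_1^2L_2^2)$, we get
\begin{equation}\label{op}
E\|\hat M-M\|^4\le E\tr(\hat M-M)^4\le\epsilon^2\tr\mathcal V+3\tr\mathcal V^2\le C\epsilon .
\end{equation}

Let $Z=\sum_i\bar w_i$, so that $(\hat M-M)Z=\sum_{i,j}L_i\bar w_j$. The off-diagonal sum is degenerate, with second moment at most $2h^2E\|L_1\bar w_2\|^2\le2\tr\mathcal V$. The diagonal sum has variance at most $4\epsilon\tr\mathcal V$. Its mean $hE(\ip w{\bar w}w)$ has norm at most $(hE\ip w{\bar w}^2)^{1/2}\le C$. Hence $\|(\hat M-M)Z\|=O_p(1)$.

Put $t_i=\ip{w_i}Z$ and $s_i=\ip{w_i}{Z-\bar w_i}$. Given $O_i$, $s_i$ is a sum of independent centred terms, each bounded by $2\epsilon^{1/2}\|w_i\|$, with total variance at most $\|w_i\|^2$. Rosenthal's inequality gives
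\begin{equation}\label{ros}
E(s_i^k\mid O_i)\le C\|w_i\|^k\qquad(k=4,6).
\end{equation}
Also $|t_i-s_i|\le2\epsilon^{1/2}\|w_i\|$. By \eqref{small}, $\sum s_i^4=O_p(1)$, $\sum s_i^6=o_p(1)$ and $\sum(t_i-s_i)^4=o_p(1)$. So $\sum t_i^4=O_p(1)$ and $\max|t_i|=o_p(1)$.

\medskip\noindent{\sl Step 3: the maximizer.} Write $G=F_0+K\theta$. Up to a constant, \eqref{fit} equals
\[
\sum_i\log(1+\ip{w_i}\theta)-h\ip{Ew}\theta-\tfrac\kappa2\|F_0+K\theta\|^2 .
\]
Let $\phi(t)=t^2/(1+t)$, so that $1/(1+t)=1-t+\phi(t)$. The gradient at $\theta=Z$ is
\[
-(\hat M-M)Z+\sum_i\phi(t_i)w_i-\kappa KF_0 .
\]
It is $O_p(1)$, because $\|\sum\phi(t_i)w_i\|^2\le\|\hat M\|\sum\phi(t_i)^2$. On the ball $\|\theta-Z\|\le\epsilon^{-1/4}$ we have $\max|\ip{w_i}\theta|\le\max|t_i|+\epsilon^{1/4}$. By \eqref{op}, with probability tending to one, the negative Hessian
\[
\sum_i\frac{w_i\otimes w_i}{(1+\ip{w_i}\theta)^2}+1-M
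\]
is at least $1/2$ throughout this ball. By concavity, the maximizer satisfies $\|\hat\theta-Z\|=O_p(1)$. Put $d_i=\ip{w_i}{\hat\theta}$. Then $\sum(d_i-t_i)^4\le\epsilon\|\hat M\|\|\hat\theta-Z\|^4=o_p(1)$. With Step 2, this gives
\begin{equation}\label{quad}
\sum_i\{\phi(d_i)-s_i^2\}^2=o_p(1).
\end{equation}

\medskip\noindent{\sl Step 4: an identity.} We have $H(\infty)=E\ip yH=-E\psi=-\ip H{F_0}/m$. So the first-order condition for \eqref{fit} in the direction $H$ reads
\[
\sum_i\frac{\ip{y_i}H}{1+d_i}=hH(\infty)+\kappa\ip H{\hat G_{B'}}=\kappa\ip H{K\hat\theta}=h\ip{E(\psi w)}{\hat\theta}.
\]
Put $\zeta_i=\psi_iw_i-E(\psi w)$ and $\Xi=\sum\zeta_i$. Since $Q_{B'}=\sum\xi_i/(1+d_i)$,
\[
Q_{B'}=\sum_i\psi_i-\ip\Xi{\hat\theta}+\sum_i\psi_i\phi(d_i).
\]
Now $E\|\zeta_1\|^2\le C\epsilon$, so $\|\Xi\|=o_p(h^{1/2})$. By Step 3, \eqref{quad} and the Cauchy--Schwarz inequality,
\begin{equation}\label{two}
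Q_{B'}=\sum_i\psi_i-\ip\Xi Z+\Upsilon+o_p(h^{1/2}),\qquad\Upsilon=\sum_i\psi_is_i^2 .
\end{equation}

\medskip\noindent{\sl Step 5: the two quadratic terms.} In $\ip\Xi Z=\sum_{i,j}\ip{\zeta_i}{\bar w_j}$, the off-diagonal sum has second moment at most $2hE\|\zeta_1\|^2=o(h)$. The diagonal sum has variance at most $4h\epsilon E\|\zeta_1\|^2$. Its mean is $hE(\psi\|w\|^2)+O(1)$, because $\|E(\psi w)\|\le Ch^{-1/2}$. Thus
\begin{equation}\label{first}
\ip\Xi Z=hE(\psi\|w\|^2)+o_p(h^{1/2}).
\end{equation}
Next, since $E\ip w{Ew}^4\le\epsilon h^{-3}$,
\begin{equation}\label{second}
E\Upsilon=(h-1)E(\psi\ip w{Mw})-h(h-1)E(\psi\ip w{Ew}^2)=hE(\psi\ip w{Mw})+o(h^{1/2}).
\end{equation}
For $i\ge2$ put $c_i=\ip{w_i}{\bar w_1}$ and $\tilde s_i=s_i-c_i$. The $\tilde s_i$ do not involve $O_1$, so the Efron--Stein inequality gives
\[
{\rm Var}\,\Upsilon\le hE\Bigl(\psi_1s_1^2+2\sum_{i\ge2}\psi_i\tilde s_ic_i+\sum_{i\ge2}\psi_ic_i^2\Bigr)^2 .
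\]
We show that each of the three terms has second moment $O(\epsilon)$. For the first, this follows from \eqref{ros}. For the second, integrating over $O_1$ gives
\[
E\Bigl(\sum_{i\ge2}\psi_i\tilde s_ic_i\Bigr)^2\le h^{-1}E\Bigl\|\sum_{i\ge2}\psi_i\tilde s_iw_i\Bigr\|^2\le E(\|\hat M\|\psi_2^2\tilde s_2^2).
\]
Here $\|\hat M\|\le\epsilon+\|\sum_{i\ne2}w_i\otimes w_i\|$. The last norm is independent of $O_2$ and has bounded second moment by \eqref{op}. The bound \eqref{ros} also holds for $\tilde s_2$. So the Cauchy--Schwarz inequality, given $O_2$, bounds the display by $CE(\psi^2\|w\|^2)\le C\epsilon$. For the third term, conditioning on $O_1$ bounds the second moment by
\[
hE(\psi_2^2c_2^4)+h^2E\{E(\psi_2^2c_2^2\mid O_1)E(c_2^2\mid O_1)\}\le(4\epsilon^2+4\epsilon)\,\epsilon E\psi^2 ,
\]
where we used $|c_2|\le2\epsilon$, $hE(c_2^2\mid O_1)\le4\epsilon$ and $hE(c_2^2\mid O_2)\le\epsilon$. Hence ${\rm Var}\,\Upsilon=o(h)$.

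By \eqref{two}--\eqref{second}, $Q_{B'}=\sum\psi_i-hE\{\psi\ip w{(1-M)w}\}+o_p(h^{1/2})$. Since
\[
h\ip w{(1-M)w}=h\kappa\|K^2y\|^2=m\|Ry\|^2,
\]
this is the stated expansion.

\medskip\noindent{\sl Step 6: the matrices.} Take $h=m$ and write $G=m^{1/2}K\theta$. Then \eqref{ridge}, divided by $m$, is
\[
\sum_i\lambda_i(m^{-1/2}\xi_i-\ip{w_i}\theta)^2+\ip\theta{(1-M)\theta},\qquad\lambda_i=(q_{\beta_m}/D_{\beta_m}\tilde F)^2(O_i).
\]
By (a) and (P1), $\max|\lambda_i-1|\to0$. Use the uniform integrability of $\xi^2$, the bound $E\|\xi w\|^2\le C\epsilon$, and \eqref{op}. They show that
\[
m^{-1}\sum\lambda_i\xi_i^2,\qquad m^{-1/2}\sum\lambda_i\xi_iw_i,\qquad\sum\lambda_iw_i\otimes w_i
\]
differ in norm by $o_p(1)$ from $E\xi^2$, $m^{1/2}E(\xi w)$ and $M$. The same holds for products of different coordinates of $\xi$. The population criterion has quadratic part $\|\theta\|^2$ and bounded minimizer $m^{1/2}E(\xi w)$. So the sample and population minimizers differ by $o_p(1)$. Substituting them into the residual and penalty parts gives the claims for $\hat\Omega$ and $\hat A$.
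\end{proof}

\begin{lemma}\label{newton}
Under $P_{\beta_0}$, we have $\hat\Gamma_B(\beta_m)-\Gamma_m=o_p(1)$ and
$m^{1/2}\Gamma_m^{-1/2}\{\RR_B(\beta_m)-\beta_0\}\to_dN(0,I_p)$. In Case I, $\Gamma_m\to\II^{-1}$ and
\[
m^{1/2}\{\RR_B(\beta_m)-\beta_0\}=\II^{-1}m^{-1/2}\sum_{i\in B}\tilde\ell(O_i)+o_p(1).
\]
\end{lemma}

\begin{proof}
The bias term in Lemma~\ref{expand} cancels in \eqref{score}, so $S_B(\beta_m)=m^{-1}\sum_{i\in B}\psi(O_i)+o_p(m^{-1/2})$. By (b) and (c), $E(q_0/q_{\beta_m})^2\le1+C|\beta_m-\beta_0|^2$. The likelihood ratio of the block therefore has bounded second moment, and the $o_p$ statements also hold under $P_{\beta_0}$. By (b), (c) and Lemma~\ref{bias},
\[
E_0\psi=E\psi-\int\psi(q_{\beta_m}-q_0)\,d\nu=-A_m(\beta_m-\beta_0)+o(m^{-1/2}).
\]
It follows that
\[
m^{1/2}\{\RR_B(\beta_m)-\beta_0\}=A_m^{-1}m^{-1/2}\sum_{i\in B}\{\psi(O_i)-E_0\psi\}+o_p(1).
\]
The summands have covariance $\Omega_m+o(1)$. With $h=m$, \eqref{normal} gives $\|K^{-1}H_j\|^2=\|H_j\|^2+mE\ip y{H_j}^2\le Cm$. Hence $|\psi_j-\xi_j|\le C(m\epsilon)^{1/2}=o(m^{1/2})$. Together with the uniform integrability of $|\xi|^2$, this gives Lindeberg's condition. The assertions for Case I follow from Lemma~\ref{bias}.
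\end{proof}

\subsection*{S5. Proofs of Theorems~\ref{thm1} and~\ref{thm2}}

Condition on the pilot sample, within $\mathcal E_n$, and fix $r\ge p^{1/2}$. Lemma~\ref{newton} holds along arbitrary sequences. It therefore holds uniformly over these pilot samples, over even $m\ge n^{1/3}$, and over $|\beta-\beta_0|\le3rm^{-1/2}$. The bound on $\Gamma_m$ in Lemma~\ref{bias} does not depend on $r$. So for large $n$, uniformly in the same sense,
\[
P\{|\RR_B(\beta)-\beta_0|>r(pm)^{-1/2}\}\le a_r:=Ce^{-r^2/C},
\]
with $C$ independent of $r$.

Call stage $k$ \emph{good} if, for every lattice point $\beta$ within $3rm_k^{-1/2}$ of $\beta_0$, more than half of the $2^k$ updates lie within $r(pm_k)^{-1/2}$ of $\beta_0$. Their coordinatewise median then lies within $rm_k^{-1/2}$ of $\beta_0$. There are at most $(7r)^p$ such lattice points, and the blocks within a stage are independent. So the probability that some stage is not good is at most
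\[
(7r)^p\sum_{k\ge0}(4a_r)^{2^{k-1}},
\]
which tends to zero as $r\to\infty$.

Suppose all stages are good. If the value entering stage $k$ is within $2rm_k^{-1/2}$ of $\beta_0$, the rounded value is within $3rm_k^{-1/2}$, and the value leaving is within $rm_k^{-1/2}$. For $k\ge1$ this is at most $2rm_{k-1}^{-1/2}$, because $m_{k-1}\le2m_k+2\le4m_k$. The induction starts for large $n$, since $m_{k_n}\le2n^{1/3}+2$ and $|\tilde\beta-\beta_0|\le CN^{-1/5}$. The final value is therefore within $rm_0^{-1/2}$ of $\beta_0$, and Step~3 of the algorithm keeps it. As $m_0/n\to1$, this proves $n^{1/2}(\hat\beta-\beta_0)=O_p(1)$ in both cases.

In Case I, Lemma~\ref{newton} holds simultaneously at the at most $(7r)^p$ relevant lattice points of stage $0$. The $o(n)$ subjects outside the last block contribute $o_p(n^{1/2})$ to $\sum\tilde\ell(O_i)$. Letting $n\to\infty$ and then $r\to\infty$ gives the expansion in Theorem~\ref{thm1} and the consistency of $\hat\Gamma$. Since $\sum_nN^{-2}<\infty$, Lemma~\ref{pil} and the Borel--Cantelli lemma give $\tilde\beta\to\beta_0$ almost surely. Strong consistency follows from $|\hat\beta-\tilde\beta|\le1/\log n$. This proves Theorem~\ref{thm1}.

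In Case II, we have shown that $\check\beta-\beta_0=O_p(n^{-1/2})$. Both $\check\beta$ and its pilot are independent of $B$. Conditioning on the first $\lfloor\eta n\rfloor$ subjects and applying Lemmas~\ref{bias} and~\ref{newton} gives the normal limit and $\hat\Gamma^\dagger=O_p(1)$. A fixed member of $\mathcal M$ satisfies (A4), as shown in Section~S1. The last assertion of Theorem~\ref{thm2} then follows from Case I of Lemma~\ref{newton}, since $|B|/n\to1-\eta$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bickel, P. J. (1982). On adaptive estimation. {\it Ann. Statist.} 10, 647--671.

Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.

Cattaneo, M. D., Jansson, M. and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. {\it Rev. Econ. Stud.} 86, 1095--1122.

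Choi, T., Choi, S. and Bandyopadhyay, D. (2025). Rank-based inference for the accelerated failure time model with partially interval-censored data. {\it Statistica Sinica}, doi:10.5705/ss.202024.0003; arXiv:2503.11268.

Choi, T., Kim, A. K. H. and Choi, S. (2021). Semiparametric least-squares regression with doubly-censored data. {\it Comput. Statist. Data Anal.} 164, 107306.

Ding, Y. and Nan, B. (2011). A sieve M-theorem for bundled parameters in semiparametric models, with application to the efficient estimation in a linear model for censored data. {\it Ann. Statist.} 39, 3032--3061.

Gao, F., Zeng, D. and Lin, D. Y. (2017). Semiparametric estimation of the accelerated failure time model with partly interval-censored data. {\it Biometrics} 73, 1161--1168.

Gill, R. D., van der Laan, M. J. and Robins, J. M. (1997). Coarsening at random: characterizations, conjectures, counter-examples. In {\it Proceedings of the First Seattle Symposium in Biostatistics}, 255--294. Springer.

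Groeneboom, P. and Hendrickx, K. (2018). Current status linear regression. {\it Ann. Statist.} 46, 1415--1444.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. {\it Ann. Statist.} 49, 3206--3227.

Jin, Z., Lin, D. Y., Wei, L. J. and Ying, Z. (2003). Rank-based inference for the accelerated failure time model. {\it Biometrika} 90, 341--353.

Li, G. and Zhang, C.-H. (1998). Linear regression with interval censored data. {\it Ann. Statist.} 26, 1306--1327.

Murphy, S. A., van der Vaart, A. W. and Wellner, J. A. (1999). Current status regression. {\it Math. Methods Statist.} 8, 407--425.

Nemirovsky, A. S. and Yudin, D. B. (1983). {\it Problem Complexity and Method Efficiency in Optimization}. Wiley.

Quenouille, M. H. (1949). Approximate tests of correlation in time-series. {\it J. Roy. Statist. Soc. B} 11, 68--84.

Rabinowitz, D., Tsiatis, A. and Aragon, J. (1995). Regression with interval-censored data. {\it Biometrika} 82, 501--513.

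Seon, S., Bandyopadhyay, D., Park, S., Kim, D. and Choi, T. (2026). Censored broken adaptive ridge rank regression via induced smoothing. arXiv:2606.31094.

Tian, L. and Cai, T. (2006). On the accelerated failure time model for current status and interval censored data. {\it Biometrika} 93, 329--342.

van der Laan, M. J., Benkeser, D. and Cai, W. (2019). Efficient estimation of pathwise differentiable target parameters with the undersmoothed highly adaptive lasso. arXiv:1908.05607.

van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.

Zeng, D. and Lin, D. Y. (2007). Efficient estimation for the accelerated failure time model. {\it J. Amer. Statist. Assoc.} 102, 1387--1396.

\endgroup
\end{document}
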